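\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\usepackage{latexsym}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Karlin--Rinott Inequality for Exchangeable Log-Concave Random
Vectors: R\'enyi Orders up to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note determines the R\'enyi orders for which the entropy of a weighted sum
of i.i.d.\ log-concave random variables is always Schur convex in the weights.
Yu (2008), settling a conjecture of Karlin and Rinott (1981), established this
property for orders in $(0,1]$.  Theorem \ref{main} shows that the exact range
is $(0,2]$, in every dimension, and that independence can be weakened to
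exchangeability as long as the joint density is log-concave.

If a random vector $X$ in $\R^d$ has density $f$, write
$G_\alpha(X)=\int f^\alpha$ for $\alpha>0$.  Its R\'enyi entropy of order
$\alpha$ is
$$H_\alpha(X)=\frac{\log G_\alpha(X)}{1-\alpha}\quad (\alpha\neq 1),\qquad
H_1(X)=H(X)=-\int f\log f.$$
A constant vector is assigned the entropy $-\infty$.  We call $f$
{\it log-concave} if $-\log f$ is a convex function with values in
$(-\infty,\infty]$.  Such a density is bounded by $Ce^{-c|x|}$ for some $C,c>0$.
Hence all its moments are finite, and $G_\alpha(X)$ is a smooth function of
$\alpha>0$ whose derivative at $\alpha=1$ is $-H(X)$.  Surjective linear maps
preserve the property of having a log-concave density (Pr\'ekopa 1973).

Random vectors $X_1,\ldots,X_n$ are {\it exchangeable} if permuting them leaves
their joint law unchanged.  For $\ba=(a_1,\ldots,a_n)\in\R^n$ put
$$S_\ba=\sum_{i=1}^n a_iX_i.$$
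Weights are compared by {\it majorization}: $\ba\prec\bb$ means that $\ba$ is a
convex combination of vectors obtained by permuting the coordinates of $\bb$
(see Marshall and Olkin 1979 for equivalent definitions).  A function $\phi$ on
$\R^n$ is {\it Schur convex} if $\phi(\ba)\leq\phi(\bb)$ whenever $\ba\prec\bb$.
It is {\it strictly} Schur convex if, in addition, equality occurs for
$\ba\prec\bb$ only when $\ba$ is a permutation of $\bb$.

\begin{theorem}
\label{main}
Let $n\geq 2$ and $d\geq 1$, and let $X_1,\ldots,X_n$ be exchangeable random
vectors in $\R^d$ with a log-concave joint density on $\R^{nd}$; for instance,
they may be i.i.d.\ with a log-concave density.
\begin{enumerate}
\item[(i)] If $0<\alpha\leq 2$, then $H_\alpha(S_\ba)$ is Schur convex in
$\ba\in\R^n$.
\item[(ii)] If $0<\alpha<2$, then it is strictly Schur convex.
\end{enumerate}
Both ranges are best possible.  For every such $n$ and $d$ there are i.i.d.\
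log-concave $X_i$ for which Schur convexity fails at every $\alpha>2$ and
strictness fails at $\alpha=2$.
\end{theorem}

A constant weight vector is majorized by every vector with the same sum, and the
weights of a sample mean decrease in the majorization order as the sample grows.
This gives

\begin{corollary}
\label{coro}
Let the $X_i$ be as in Theorem \ref{main} and let $0<\alpha<2$.  Among weights
with a prescribed sum, the equal weights are the unique minimizer of
$H_\alpha(S_\ba)$.  Moreover, $H_\alpha((X_1+\cdots+X_k)/k)$ is strictly
decreasing in $k=1,\ldots,n$.  Apart from uniqueness and strictness, both
assertions also hold for $\alpha=2$.
\end{corollary}

To see that the ranges in Theorem \ref{main} cannot be enlarged, let all $nd$
coordinates be independent standard exponential variables, and compare
$\ba=(\frac12,\frac12,0,\ldots,0)$ with $\bb=(1,0,\ldots,0)$.  The coordinates
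of $S_\ba$ are independent with density $4xe^{-2x}$, $x>0$, so for
$\alpha\neq 1$
$$H_\alpha(S_\bb)-H_\alpha(S_\ba)=\frac{d\,\ell(\alpha)}{\alpha-1},\qquad
\ell(\alpha)=\log\frac{2^{\alpha-1}\Gamma(\alpha+1)}{\alpha^\alpha}.$$
We have $\ell(1)=\ell(2)=0$ and
$\ell''(\alpha)=\sum_{k\geq 1}(\alpha+k)^{-2}-1/\alpha<0$.  Thus the two
entropies agree at $\alpha=2$, and $H_\alpha(S_\ba)>H_\alpha(S_\bb)$ for all
$\alpha>2$, although $\ba\prec\bb$.

Yu (2008) treated i.i.d.\ summands with $d=1$ and $\alpha\leq 1$.  His proof
combines the convex ordering of $S_\ba$ and $S_\bb$ (Marshall and Proschan 1965)
with an idea of Karlin and Rinott that turns the convex order into an entropy
inequality.  Xu, Melbourne and Madiman (2016) carried this method over to
exchangeable $s$-concave summands; see also Li, Marsiglietti and Melbourne
(2019).  For $\alpha>1$ the method needs the density $f$ of $S_\bb$ to have
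$f^{\alpha-1}$ concave on its support, which must then be bounded.  The convex
order alone is indeed too weak here.  If $f$ is exponential and $\alpha>1$, then
$f^{\alpha-1}$ is strictly convex on $(0,\infty)$, so moving a little mass from
two short intervals to the interval midway between them lowers the law in the
convex order and raises $H_\alpha$.

For i.i.d.\ log-concave summands that are centrally symmetric, Schur convexity
at all orders follows from the peakedness theorems of Proschan (1965) and Olkin
and Tong (1988).  The single order $\alpha=2$ reduces to the symmetric case,
because $G_2(S)$ is the density at zero of the difference of two independent
copies of $S$; see Li (2018) for this device.  Thus the main new case is
$1<\alpha<2$ without symmetry.  We know of no earlier proof in this range, even
for i.i.d.\ variables on the line.

Two recent lines of work are related.  For independent log-concave summands,
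Pandis (2026, Theorem 2.8) and the preprint {\it A proof of Dar's conjecture}
(2026, Theorem 6.1) obtain convexity of R\'enyi entropies in the logarithms of
the weights.  This compares weights with a fixed product rather than a fixed
sum.  Fu and Li (2026) study the least constant $\Lambda_\alpha(a_1,a_2)$ such
that
$$H_\alpha(a_1X_1+a_2X_2)\leq H_\alpha(X_1)+d\,\Lambda_\alpha(a_1,a_2)$$
for i.i.d.\ log-concave vectors in all dimensions, where $a_1,a_2>0$.  For
$\alpha=1$ they improve on the bound $\log(a_1+a_2)$.  Theorem \ref{main} shows
that this bound is valid for all $\alpha\leq 2$.  With the example above, it
follows that $\Lambda_\alpha(1,1)\leq\log 2$ exactly when $\alpha\leq 2$.

Our proof uses optimal transport, in the following form due to Brenier (1991)
and Caffarelli (1992); see Villani (2003, Theorems 2.12 and 4.14).  Let
$\Omega,L\subset\R^d$ be nonempty bounded open sets, with $L$ convex.  Let $Z$
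take values in $\Omega$ and have a density $\rho$ there which is the restriction
of a positive smooth function on $\R^d$.  Then there is a convex function $\psi$
on $\R^d$, of class $C^2$ on $\Omega$, such that $\nabla\psi(Z)$ is uniform on
$L$,
\begin{equation}
\label{ma}
\det\nabla^2\psi=\vol(L)\,\rho\quad\mbox{on }\Omega,
\end{equation}
and
\begin{equation}
\label{opt}
E\langle Z,\nabla\psi(Z)\rangle\geq E\langle Z,Z'\rangle
\end{equation}
for every $Z'$ that is uniform on $L$, whatever its dependence on $Z$.

Lemma \ref{lem1} is a Brunn--Minkowski inequality with a convex weight, for a
convex set and its reflection.  The Jacobian estimate in its proof is that of
McCann (1997), and the interpolation is a generalized geodesic in the sense of
Ambrosio, Gigli and Savar\'e (2005, Section 9.2).  What makes it work is that
the base measure of the geodesic is chosen according to the weight.

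\begin{lemma}
\label{lem1}
Let $K\subset\R^d$ be a nonempty bounded open convex set, let $0<\lambda<1$, and
put $K_\lambda=\frac{1+\lambda}{2}K+\frac{1-\lambda}{2}(-K)$.  Then every convex
function $g:\R^d\to[0,\infty)$ satisfies
$$\int_{K_\lambda}g(y/\lambda)\dd y\geq\int_K g(y)\dd y.$$
\end{lemma}
{\bf Proof.}
By mollifying $g$ and adding $\varepsilon|y|^2$ we can approximate it uniformly
on bounded sets.  We may therefore assume that $g$ is smooth with
$\nabla^2g\geq\varepsilon I$, so that $\nabla g$ is a smooth diffeomorphism of
$\R^d$.  Let $Y$ be uniform on $K$.  On $\Omega=\nabla g(K)$ the vector
$Z=\nabla g(Y)$ has the density $\rho$ given by
$$\rho(\nabla g(y))=\frac{1}{\vol(K)\det\nabla^2g(y)}.$$
Take $\psi$ as above with $L=-K$, and define $C^1$ maps on $K$ by
$$T(y)=\nabla\psi(\nabla g(y)),\qquad
M(y)=\frac{1+\lambda}{2}\,y+\frac{1-\lambda}{2}\,T(y).$$
Since $-Y$ is uniform on $L$, inequality (\ref{opt}) with $Z'=-Y$ reads
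\begin{equation}
\label{sign}
\int_K\langle\nabla g(y),\,y+T(y)\rangle\dd y\geq 0.
\end{equation}

The values of $T$ lie in the closure of $-K$, and $K$ is open, so
$M(K)\subset K_\lambda$.  The map $M$ is injective, because for $y\neq y'$ the
monotonicity of $\nabla\psi$ gives
$$\langle M(y)-M(y'),\nabla g(y)-\nabla g(y')\rangle
\geq\frac{1+\lambda}{2}\langle y-y',\nabla g(y)-\nabla g(y')\rangle>0.$$
The derivative $DT(y)=\nabla^2\psi(\nabla g(y))\,\nabla^2g(y)$ is the product of
a positive semidefinite and a positive definite matrix.  Its eigenvalues
$\tau_1,\ldots,\tau_d$ are therefore real and nonnegative, and by (\ref{ma})
their product is $1$.  By the arithmetic--geometric mean inequality,
$$\det DM(y)=\prod_{i=1}^d\left(\frac{1+\lambda}{2}
+\frac{1-\lambda}{2}\,\tau_i\right)\geq\prod_{i=1}^d\tau_i^{(1-\lambda)/2}=1.$$
Finally, $M(y)/\lambda=y+\frac{1-\lambda}{2\lambda}(y+T(y))$.  We change
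variables, and use first that $g$ is nonnegative and then that it is convex:
\begin{align*}
\int_{K_\lambda}g(y/\lambda)\dd y
&\geq\int_K g(M(y)/\lambda)\det DM(y)\dd y\\
&\geq\int_K g(M(y)/\lambda)\dd y\\
&\geq\int_K g(y)\dd y
 +\frac{1-\lambda}{2\lambda}\int_K\langle\nabla g(y),\,y+T(y)\rangle\dd y.
\end{align*}
The last term is nonnegative by (\ref{sign}). \qed

\medskip
Next we consider $U+tV$, where $(U,V)$ has a density $w$ on $\R^d\times\R^d$.
Call $w$ {\it regular} if it is a Schwartz function and
$w(u,v)\geq ce^{-C(|u|^2+|v|^2)}$ for some $c,C>0$.  For regular $w$ define
$$p_t(x)=\int w(x-tv,v)\dd v,\qquad m_t(x)=\int v\,w(x-tv,v)\dd v.$$
Then $p_t$ is the density of $U+tV$, and it too has a Gaussian lower bound.
Both $p_t$ and $m_t$ are smooth in $(t,x)$.  They and their derivatives decay
faster than any power of $|x|$, uniformly for bounded $t$, and
\begin{equation}
\label{cont}
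\partial_tp_t=-\dv m_t.
\end{equation}
Formally, (\ref{cont}) gives
$$\frac{{\rm d}}{{\rm d}t}\int p_t^\alpha
=\alpha(\alpha-1)\int p_t^{\alpha-2}\langle\nabla p_t,m_t\rangle.$$
Lemma \ref{lem2} determines the sign of such an integral for a nonnegative
convex weight.  This explains the threshold, since $p_t^{\alpha-2}$ is convex
when $p_t$ is log-concave and $\alpha\leq 2$.

\begin{lemma}
\label{lem2}
Let $w$ be a regular log-concave density with $w(u,v)=w(u,-v)$.  Let $g$ be a
convex function on $\R^d$ with $0\leq g(x)\leq C(1+|x|^2)$ for some $C$.  Then
$$\int g\,\langle\nabla p_t,m_t\rangle\leq 0,\qquad t>0.$$
\end{lemma}
{\bf Proof.}
By mollification and dominated convergence we may assume that $g$ is smooth.
Convexity gives $|\nabla g(x)|\leq\max_{|e|=1}g(x+e)$, so $\nabla g$ also has
polynomial growth.  Fix $t>0$, and for $s>0$ put
$$J(s)=\iiint g\left(x+\frac{t^2-s^2}{2s}(v+v')\right)
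w(x-sv,v)\,w(x-sv',v')\dd x\dd v\dd v'.$$
We claim that
\begin{equation}
\label{J}
J(s)\geq J(t),\qquad 0<s<t.
\end{equation}

The substitution $v=y+z$, $v'=y-z$, $x=u+sy$ gives
\begin{equation}
\label{J2}
J(s)=2^d\iint\left\{\int g(u+t^2y/s)\,W_{u,z}(s,y)\dd y\right\}\dd u\dd z,
\end{equation}
where
$$W_{u,z}(s,y)=w(u-sz,\,y+z)\,w(u+sz,\,y-z).$$
Fix $u$ and $z$.  The function $W_{u,z}$ is log-concave on $\R\times\R^d$.  It
is also even, because by the symmetry of $w$ the change $(s,y)\mapsto(-s,-y)$
only interchanges its two factors.  We slice it as in the proof of Anderson's
(1955) inequality.  For a level $h>0$, the sets
$$K(s)=\{y:\ W_{u,z}(s,y)>h\},\qquad s\in\R,$$
are bounded, open and convex, and $K(-t)=-K(t)$.  Let $0<s<t$ and $\lambda=s/t$.
Since $s=\frac{1+\lambda}{2}t+\frac{1-\lambda}{2}(-t)$, log-concavity yields
$$K(s)\supset\frac{1+\lambda}{2}K(t)+\frac{1-\lambda}{2}(-K(t)).$$
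Lemma \ref{lem1}, applied to $K(t)$ and the function $y\mapsto g(u+ty)$, now
shows that
$$\int_{K(s)}g(u+t^2y/s)\dd y\geq\int_{K(t)}g(u+ty)\dd y.$$
(If $K(t)$ is empty, this holds because $g\geq 0$.)  Integration over $h>0$
shows that the expression in braces in (\ref{J2}) is at least as large at $s$ as
at $t$.  This proves (\ref{J}).

The rapid decay of $w$ and its derivatives allows us to differentiate the
original formula for $J$ under the integral sign.  At $s=t$ the factor
$(t^2-s^2)/(2s)$ vanishes and has derivative $-1$.  Hence, by (\ref{cont}) and
an integration by parts,
\begin{align*}
J'(t)&=-2\int p_t\langle\nabla g,m_t\rangle+2\int g\,p_t\,\partial_tp_t\\
&=-2\int p_t\dv(g\,m_t)\\
&=2\int g\,\langle\nabla p_t,m_t\rangle.
\end{align*}
By (\ref{J}), $J'(t)\leq 0$. \qed

\medskip
Lemma \ref{lem3} removes the regularity assumption.  It concerns one family of
functionals from which all orders below $2$ can be recovered.  Define
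$\Phi(0)=0$ and
$$\Phi(x)=\begin{cases}
\frac34x^2-\frac12x^2\log x,& 0<x\leq 1,\\[2pt]
x-\frac14,& x\geq 1.
\end{cases}$$
This function is $C^1$ on $[0,\infty)$ with $0\leq\Phi'\leq 1$, and it is $C^2$
on $(0,\infty)$ with $\Phi''(x)=\max\{0,-\log x\}$.

\begin{lemma}
\label{lem3}
Let $(U,V)$, with values in $\R^d\times\R^d$, be a linear image of a random
vector with a log-concave density, and suppose that $(U,-V)$ has the same law as
$(U,V)$.  If $0\leq s<t$, and $U+sV$ and $U+tV$ have densities $p_s$ and $p_t$,
then
$$\int\Phi(p_s/r)\geq\int\Phi(p_t/r),\qquad r>0.$$
\end{lemma}
{\bf Proof.}
Suppose first that $(U,V)$ has a regular log-concave density.  As $\Phi'$ is
bounded, $\int\Phi(p_\tau/r)$ is differentiable in $\tau\in\R$, and by
(\ref{cont})
$$\frac{{\rm d}}{{\rm d}\tau}\int\Phi(p_\tau/r)
=-\frac1r\int\Phi'(p_\tau/r)\dv m_\tau
=\frac{1}{r^2}\int g_\tau\langle\nabla p_\tau,m_\tau\rangle,$$
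where $g_\tau=\max\{0,\ \log r-\log p_\tau\}$.  The function $g_\tau$ is
nonnegative and convex, and it grows at most quadratically because of the
Gaussian lower bound on $p_\tau$.  By Lemma \ref{lem2} the derivative is
nonpositive for $\tau>0$, which gives the assertion.

In general, replace $(U,V)$ by $(U+\varepsilon N,V+\varepsilon N')$, where
$\varepsilon>0$ and $N,N'$ are standard normal vectors, independent of each
other and of $(U,V)$.  The new pair has the same symmetry.  It is a surjective
linear image of a vector with a log-concave density, so it has a log-concave
density.  This density is regular, being the convolution of a Gaussian density
with a probability measure that has all moments.  The replacement convolves
$p_s$ and $p_t$ with Gaussian densities, and these convolutions converge in
$L^1$ to $p_s$ and $p_t$ as $\varepsilon\to 0$.  Since $\Phi$ is Lipschitz, the
inequality passes to the limit. \qed

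\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
Sharpness was shown above.  Let $\ba\prec\bb$.  If $\ba=0$, then
$H_\alpha(S_\ba)=-\infty$, while $H_\alpha(S_\bb)$ is finite unless $\bb=0$.  So
assume $\ba\neq 0$.  Then $\bb\neq 0$, and $S_\ba$ and $S_\bb$ have log-concave
densities $f_\ba$ and $f_\bb$.  We first show that
\begin{equation}
\label{delta}
\Delta(r):=\int\Phi(f_\ba/r)-\int\Phi(f_\bb/r)\geq 0,\qquad r>0.
\end{equation}
One can pass from $\bb$ to $\ba$ in finitely many steps, each replacing a vector
by a convex combination of that vector and its image under a transposition of
two coordinates (Marshall and Olkin 1979, Lemma 2.B.1).  No intermediate vector
is zero, since $\ba\neq 0$.  Permuting the weights does not change the law of
the sum, so it suffices to prove (\ref{delta}) for
$$\ba=(c+s,\,c-s,\,b_3,\ldots,b_n),\qquad
\bb=(c+t,\,c-t,\,b_3,\ldots,b_n),\qquad 0\leq s<t.$$
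In this case $S_\ba=U+sV$ and $S_\bb=U+tV$, where
$$U=c(X_1+X_2)+\sum_{i=3}^n b_iX_i,\qquad V=X_1-X_2.$$
Interchanging $X_1$ and $X_2$ turns $(U,V)$ into $(U,-V)$.  Thus Lemma
\ref{lem3} applies, and (\ref{delta}) follows.

We return to general $\ba\prec\bb$ with $\ba\neq 0$.  For $1<\alpha<2$ and
$q\geq 0$, a change of variables and two integrations by parts give
\begin{align*}
\int_0^\infty\Phi(q/r)\,r^{\alpha-1}\dd r
&=q^\alpha\int_0^\infty\Phi(x)\,x^{-\alpha-1}\dd x\\
&=\frac{q^\alpha}{\alpha(\alpha-1)}\int_0^1x^{1-\alpha}(-\log x)\dd x
=\frac{q^\alpha}{\alpha(\alpha-1)(2-\alpha)^2}.
\end{align*}
For $0<\alpha<1$ the same calculation is valid with the nonpositive function
$\Phi(x)-x$ in place of $\Phi(x)$.  This replacement does not affect $\Delta$,
because $\int f_\ba=\int f_\bb=1$.  Applying Tonelli's theorem to each density
separately, we obtain
\begin{equation}
\label{mellin}
\int_0^\infty\Delta(r)\,r^{\alpha-1}\dd r
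=\frac{G_\alpha(S_\ba)-G_\alpha(S_\bb)}{\alpha(\alpha-1)(2-\alpha)^2},
\qquad\alpha\in(0,1)\cup(1,2).
\end{equation}
In particular $\Delta(r)(r^{-1/2}+r^{1/2})$ is integrable.  Letting
$\alpha\to 1$, we get by dominated convergence
\begin{equation}
\label{shannon}
\int_0^\infty\Delta(r)\dd r=H(S_\bb)-H(S_\ba).
\end{equation}
The right side of (\ref{mellin}) has the sign of
$H_\alpha(S_\bb)-H_\alpha(S_\ba)$.  Hence (\ref{delta}), (\ref{mellin}) and
(\ref{shannon}) prove (i) for $0<\alpha<2$.  The case $\alpha=2$ follows by
continuity in $\alpha$.

For (ii), suppose that $H_\alpha(S_\ba)=H_\alpha(S_\bb)$ for some
$\alpha\in(0,2)$.  Then $\Delta=0$ almost everywhere, so $H(S_\ba)=H(S_\bb)$ by
(\ref{shannon}).  At this order the argument of Yu (2008) is available.  Write
$\ba=\sum_{j=1}^k\theta_j\bb_j$, where the $\bb_j$ are distinct vectors obtained
by permuting $\bb$, and the $\theta_j$ are positive with sum $1$.  Then
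$S_\ba=\sum_j\theta_jS_{\bb_j}$, and each $S_{\bb_j}$ has density $f_\bb$.
Convexity of $-\log f_\bb$ gives $-E\log f_\bb(S_\ba)\leq H(S_\bb)$, that is,
$$\int f_\ba\log(f_\ba/f_\bb)\leq H(S_\bb)-H(S_\ba)=0.$$
Therefore $S_\ba$ and $S_\bb$ have the same law.  If $k\geq 2$, then
$S_{\bb_1}-S_{\bb_2}=S_{\bb_1-\bb_2}$ has a density and so is almost surely
nonzero.  Strict convexity of $|x|^2$ would then give $E|S_\ba|^2<E|S_\bb|^2$, a
contradiction.  Thus $k=1$, and $\ba$ is a permutation of $\bb$. \qed

\medskip\noindent
{\bf Remark}
Exchangeability enters the proof of (i) only through the symmetry required in
Lemma \ref{lem3}, and the identities (\ref{mellin}) and (\ref{shannon}) apply
equally to the densities $p_s$ and $p_t$ of that lemma.  Consequently, if
$(U,V)$ has a log-concave density on $\R^d\times\R^d$ that is even in the second
argument, then $H_\alpha(U+tV)$ is nondecreasing in $t\geq 0$ for every
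$0<\alpha\leq 2$.

\bigskip\noindent
{\bf References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item {\it A proof of Dar's conjecture} (2026). Preprint, arXiv:2612.29265.
\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2005). {\it Gradient Flows in
Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, Basel.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math.
Soc.} {\bf 6}, 170--176.
\item Brenier, Y. (1991). Polar factorization and monotone rearrangement of
vector-valued functions. {\it Comm. Pure Appl. Math.} {\bf 44}, 375--417.
\item Caffarelli, L. A. (1992). The regularity of mappings with a convex
potential. {\it J. Amer. Math. Soc.} {\bf 5}, 99--104.
\item Fu, Z. and Li, J. (2026). R\'enyi entropy increments of weighted
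log-concave sums and differences. arXiv:2612.29233.
\item Karlin, S. and Rinott, Y. (1981). Entropy inequalities for classes of
probability distributions I. The univariate case. {\it Adv. Appl. Probab.}
{\bf 13}, 93--112.
\item Li, J. (2018). R\'enyi entropy power inequality and a reverse. {\it Studia
Math.} {\bf 242}, 303--319.
\item Li, J., Marsiglietti, A. and Melbourne, J. (2019). Further investigations
of R\'enyi entropy power inequalities and an entropic characterization of
$s$-concave densities. arXiv:1901.10616.
\item Marshall, A. W. and Olkin, I. (1979). {\it Inequalities: Theory of
Majorization and Its Applications}. Academic Press, New York.
\item Marshall, A. W. and Proschan, F. (1965). An inequality for convex
functions involving majorization. {\it J. Math. Anal. Appl.} {\bf 12}, 87--90.
\item McCann, R. J. (1997). A convexity principle for interacting gases.
{\it Adv. Math.} {\bf 128}, 153--179.
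\item Olkin, I. and Tong, Y. L. (1988). Peakedness in multivariate
distributions. In {\it Statistical Decision Theory and Related Topics IV},
Vol.\ 2, Springer, New York, 373--383.
\item Pandis, C. (2026). Generalized entropic Rogers--Shephard inequalities.
arXiv:2612.43022.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
{\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\item Proschan, F. (1965). Peakedness of distributions of convex combinations.
{\it Ann. Math. Statist.} {\bf 36}, 1703--1706.
\item Villani, C. (2003). {\it Topics in Optimal Transportation}. American
Mathematical Society, Providence.
\item Xu, P., Melbourne, J. and Madiman, M. (2016). Reverse entropy power
inequalities for $s$-concave densities. In {\it Proc. IEEE Int. Symp. Inform.
Theory}, 2284--2288.
\item Yu, Y. (2008). On an inequality of Karlin and Rinott concerning weighted
sums of i.i.d.\ random variables. {\it Adv. Appl. Probab.} {\bf 40},
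1223--1226. arXiv:0909.4126.
\end{list}}

\end{document}
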